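\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\def\0{\mathbf{0}}
\def\1{\mathbf{1}}
\def\Fix{\mathrm{Fix}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ft}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\title{A short proof of Yu's fixed point theorem for correspondences on complete lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a V-ascending correspondence on a nonempty complete lattice, whose values are nonempty, chain-complete downwards and chain-bounded above. Lu Yu proved that its fixed points form a nonempty complete lattice. We give a short proof that relies only on Zorn's lemma. It defines the supremum of a set of fixed points by an explicit formula, and verifies the formula inside a single value of $F$. With small changes, the argument also proves two related theorems of Yu.
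\end{abstract}

\section{Introduction}
The Nash equilibria of a game are the fixed points of its best reply correspondence. In games with strategic complementarities this correspondence is monotone, so the order structure of the equilibria can be studied through the theorems of Tarski \cite{Tar55}, Veinott \cite{Vei92} and Zhou \cite{Zho94}. Yu \cite{Yu24b} obtained the conclusion of these theorems under weak chain conditions on the values of the correspondence. The purpose of this note is to simplify the proof of that result.

\subsection*{Notation}
Throughout, $X$ is a nonempty complete lattice with least element $\0=\sup_X\emptyset$ and greatest element $\1=\inf_X\emptyset$. The subscript of $\sup$ or $\inf$ names the poset in which it is taken. Subsets of $X$ carry the induced order. An inequality involving a subset, such as $U\le a$ or $U<a$, is meant for each element of that subset. Given $F:X\to 2^X$, we put $\Fix(F):=\{x\in X: x\in F(x)\}$.

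\subsection*{Fixed point theorems on lattices}
The starting point is the single-valued case.

\begin{ft}[Knaster-Tarski, {\cite[Theorem 1]{Tar55}}]\label{ft:Tarski}
The fixed points of an increasing map $X\to X$ form a nonempty complete lattice.
\end{ft}

The following monotonicity conditions go back to Veinott. We use the terminology of \cite{Yu24b}.

\begin{df}
A correspondence $F:X\to 2^X$ is \emph{lower V-ascending} if
\[x<x',\quad y\in F(x),\quad y'\in F(x')\qquad\Longrightarrow\qquad y\wedge y'\in F(x).\]
It is \emph{upper V-ascending} if the same premises imply $y\vee y'\in F(x')$, and \emph{V-ascending} if it has both properties. It is \emph{ascending} if both implications hold for all $x\le x'$.
\end{df}

\begin{ft}[Veinott-Zhou, {\cite{Vei92}, \cite[Theorem 1]{Zho94}}]\label{ft:Zhou}
Suppose that $F:X\to 2^X$ is ascending, and that each value is nonempty and contains $\sup_XS$ and $\inf_XS$ for each of its nonempty subsets $S$. Then the fixed points of $F$ form a nonempty complete lattice.
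\end{ft}

Echenique \cite{Ech05} gives short constructive proofs of Facts \ref{ft:Tarski} and \ref{ft:Zhou}. The hypotheses of Fact \ref{ft:Zhou} are relaxed by Calciano \cite[Theorem 13]{Cal10}, Sabarwal \cite[Theorem 4]{Sab23} and Yu \cite[Theorems 1.2 and 1.3]{Yu24a}. In the theorem that concerns us, a value need not be a lattice, need not have a least or a greatest element, and need not contain the infima in $X$ of its chains.

\begin{df}
A poset $P$ is \emph{chain-bounded above} (resp. \emph{below}) if each nonempty chain of $P$ has an upper (resp. a lower) bound in $P$. It is \emph{chain-complete downwards} if $\inf_PC$ exists for each nonempty chain $C$ of $P$.
\end{df}

We use Zorn's lemma in the usual form: in a poset that is chain-bounded above (resp. below), each element lies below a maximal (resp. above a minimal) element.

\begin{thm}\label{thm:main}
Let $F:X\to 2^X$ be V-ascending, with values that are nonempty, chain-complete downwards and chain-bounded above. Then the fixed points of $F$ form a nonempty complete lattice. More precisely, every subset $U$ of $\Fix(F)$, empty or not, satisfies
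\begin{equation}\label{eq:sup}
\sup\nolimits_{\Fix(F)}U=\inf\nolimits_X\{w\in X: w\ge U\text{ and }w\in F(x)\text{ for some }x\ge w\}.
\end{equation}
\end{thm}

The first assertion is Yu's main theorem \cite[Theorem 1.8]{Yu24b}, with the same hypotheses. The only earlier proof we know of is the original one. For $h=\sup_XU$, it studies the truncated correspondence $F^h(x):=F(x)\cap[h,\1]$ on the whole interval $[h,\1]$. It shows that the maximal elements of $F(x)$ increase with $x$, and deduces that $F^h$ has nonempty values. It then shows that $F^h(x)$ has enough minimal elements and that these also increase with $x$. Finally, it applies an extremal fixed point theorem for pairs of correspondences. This route passes through Lemma 3.3, Theorem 3.1, Lemma 5.2 and Theorem 5.1 of \cite{Yu24b}.

The simplification comes from the choice of the set in \eqref{eq:sup}. Following Tarski, the proofs in \cite{Zho94,Yu24a,Yu24b} take the infimum $a$ of the \emph{points} $x$ for which $F^h(x)$ contains some $w\le x$. After finding $m\in F^h(a)$ with $m\le a$, they must show that $m$ is again such a point, and this requires information about $F^h(m)$. We take the infimum of the \emph{elements} $w$ instead. Then $m$ belongs to the set by definition, and the proof ends there. All that is needed is one maximal element of $F(a)$ and one minimal element of $F^h(a)$. We never compare extremal elements of different values, nor prove that the other truncated values are nonempty, nor invoke any fixed point theorem, including Fact \ref{ft:Tarski}.

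The other ingredients are not new. Locating a fixed point as an infimum is the idea of Knaster and Tarski. Obtaining strict inequalities by contradiction, and testing extremal elements and infima of chains against joins and meets, are devices found in \cite[Sections 3 and 5]{Yu24b}.

Section \ref{sec:proof} contains the entire proof of Theorem \ref{thm:main}, and the later sections are complements. Section \ref{sec:variants} adapts the proof to two other theorems of \cite{Yu24b}. Section \ref{sec:choice} shows that some form of the axiom of choice is unavoidable.

\section{Existence of suprema of fixed points}\label{sec:proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
It is enough to prove \eqref{eq:sup}. Indeed, a poset in which all subsets have suprema contains $\sup\emptyset$, and the infimum of any subset is the supremum of its lower bounds.

Fix $U\subset\Fix(F)$ and put
\[W:=\{w\in X: w\ge U\text{ and }w\in F(x)\text{ for some }x\ge w\},\qquad a:=\inf\nolimits_XW.\]
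Then $U\le a$. A fixed point above $U$ lies in $W$, so it is above $a$. Thus we only have to show that $a\in F(a)$. Suppose that $a\notin F(a)$.

\medskip
\emph{Step 1. For all $y\in F(a)$, $u\in U$ and $w\in W$, both $y\vee u$ and $y\wedge w$ lie in $F(a)$.}

Since $u\in F(u)$ and $a\notin F(a)$, we have $u<a$. As $F$ is upper V-ascending, $y\vee u\in F(a)$. Next, take $x$ with $w\in F(x)$ and $a\le w\le x$. Then $a<x$, for otherwise $a=w\in F(a)$. As $F$ is lower V-ascending, $y\wedge w\in F(a)$.

\medskip
\emph{Step 2. The set $Q:=\{y\in F(a):y\ge U\}$ has a minimal element $m$.}

By Zorn's lemma, $F(a)$ has a maximal element $t$. Step 1 forces $t\vee u=t$ for all $u\in U$, so $t\in Q$. Let $C$ be a nonempty chain in $Q$, and let $c:=\inf_{F(a)}C$. For $u\in U$, the element $c\vee u$ is a lower bound of $C$, and it lies in $F(a)$ by Step 1. Hence $c\vee u\le c$, and so $c\in Q$. Thus $Q$ is nonempty and chain-bounded below, and Zorn's lemma gives $m$.

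\medskip
\emph{Step 3. We have $m=a$.}

Let $w\in W$. The element $m\wedge w$ is above $U$, so it lies in $Q$ by Step 1. Minimality gives $m\le w$. Therefore $m\le a$. Now $U\le m\le a$ and $m\in F(a)$, so $m\in W$ by the definition of $W$. Therefore $a\le m$.

\medskip
We obtain $a=m\in F(a)$, a contradiction.
\end{proof}

\section{Variants of the argument}\label{sec:variants}
The second main theorem of \cite{Yu24b}, which is the one applied there to games, asks less of joins and more of chains.

\begin{df}[{\cite[Definitions 2.3 and 2.6]{Yu24b}}]
A correspondence $F:X\to2^X$ is \emph{upper C-ascending} if, whenever $x<x'$, any $y\in F(x)$ and $y'\in F(x')$ have a common upper bound in $F(x')$. A subset $S$ of $X$ is \emph{chain-subcomplete downwards} if it contains $\inf_XC$ for each nonempty chain $C\subset S$.
\end{df}

\begin{thm}[Yu, {\cite[Theorem 2.7]{Yu24b}}]\label{thm:second}
Let $F:X\to 2^X$ be lower V-ascending and upper C-ascending, with values that are nonempty, chain-subcomplete downwards and chain-bounded above. Then the fixed points of $F$ form a nonempty complete lattice.
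\end{thm}

\begin{proof}
We prove \eqref{eq:sup} as in Section \ref{sec:proof}. The inequality $U<a$, the assertion on meets in Step 1, and Step 3 are unchanged. For Step 2, let $t$ be maximal in $F(a)$. Each $u\in U$ shares an upper bound with $t$ in $F(a)$, because $u\in F(u)$ and $u<a$. This bound equals $t$, so $t\in Q$. If $C$ is a nonempty chain in $Q$, then $\inf_XC$ lies in $F(a)$ and is above $U$, so it lies in $Q$. Zorn's lemma gives a minimal element of $Q$.
\end{proof}

Reversing the order of $X$ gives the dual statement included in \cite[Theorem 2.7]{Yu24b}. The next example shows that one cannot combine the monotonicity hypotheses of Theorem \ref{thm:second} with the chain hypotheses of Theorem \ref{thm:main}.

\begin{eg}
Let $X=\{0,p,q\}\cup[1,2]$, where $[1,2]$ is a real interval and $p,q$ are incomparable elements between $0$ and $1$. Put
\[F(x)=\begin{cases}\{0,x\},&x\in\{0,p,q\},\\ \{0\}\cup(1,2],&x\in[1,2].\end{cases}\]
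Each value is a complete chain in its own order, and $F$ is lower V-ascending. It is upper C-ascending because $\max F(x)$ increases with $x$. Yet $\{p,q\}$ has no supremum in $\Fix(F)=X\setminus\{1\}$.
\end{eg}

Yu derives both main theorems, as well as those of Calciano and Sabarwal, from the following criterion. Our argument proves the criterion too, so its brevity does not come from a loss of generality.

\begin{thm}[Yu, {\cite[Theorem 5.1]{Yu24b}}]
Let $F:X\to2^X$ have nonempty values. Assume the following for every $h$ of the form $\sup_XU$, where $U\subset\Fix(F)$ may be empty:
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{it:up} each value of $F$ is chain-bounded above;
\item\label{it:max} if $x<x'$, then each maximal element of $F(x)$ is below each maximal element of $F(x')$;
\item\label{it:down} if $h\le x$, then $F^h(x)$ is chain-bounded below;
\item\label{it:min} if $h\le x<x'$, then each minimal element of $F^h(x)$ is below each minimal element of $F^h(x')$.
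\end{enumerate}
Then the fixed points of $F$ form a nonempty complete lattice.
\end{thm}

\begin{proof}
Take $U$, $W$ and $a$ as in Section \ref{sec:proof}, put $h=\sup_XU$, and suppose that $a\notin F(a)$. The strict inequalities in Step 1 use no hypothesis on $F$. So $U<a$, and each $w\in W$ lies in $F^h(x)$ for some $x>a$.

By \ref{it:up}, the set $F(a)$ has a maximal element $t$, and each $u\in U$ is below a maximal element of $F(u)$. Then \ref{it:max} gives $U\le t$, so $F^h(a)$ is nonempty. By \ref{it:down}, it has a minimal element $m$, and each $w\in W$ is above a minimal element of some $F^h(x)$ with $x>a$. Then \ref{it:min} gives $m\le W$, that is, $m\le a$. Hence $m\in W$ and $a=m\in F(a)$, a contradiction.
\end{proof}

\section{The role of Zorn's lemma}\label{sec:choice}
\begin{rk}
If $F$ is V-ascending and each value is a nonempty complete lattice in its own order, then the proof in Section \ref{sec:proof} needs no choice. In Step 2, take $t=\max F(a)$ and $m=\inf_{F(a)}Q$. The argument given for $c$ shows that $m\in Q$. This case includes Facts \ref{ft:Tarski} and \ref{ft:Zhou} and \cite[Theorem 1.3]{Yu24a}.
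\end{rk}

In contrast, if Zermelo-Fraenkel set theory ZF is consistent, then it does not prove Theorem \ref{thm:main}. An infinite set is \emph{amorphous} if each of its subsets is finite or has finite complement. The existence of such a set is consistent relative to ZF (see \cite[Chapters 4 and 6]{Jec73}). The standard failure of Zorn's lemma for an amorphous set is also a failure of the theorem.

\begin{eg}
Work in ZF, and suppose that $S$ is amorphous. Let $X$ be the power set of $S$, let $P$ be the sublattice of finite subsets, and put $F(x)=P$ for all $x\in X$. Then $F$ is ascending.

An infinite chain in $P$ could be listed by cardinality as $K_0\subsetneq K_1\subsetneq\cdots$. The set $\bigcup_n(K_{2n+1}\setminus K_{2n})$ and its complement in $S$ would then both be infinite. Hence all chains in $P$ are finite, and $F$ satisfies the hypotheses of Theorem \ref{thm:main}. But $\Fix(F)=P$ has no greatest element.
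\end{eg}

\begin{thebibliography}{Yu24b}
\bibitem[Cal10]{Cal10} F.~L. Calciano, \emph{A theory of games with general complementarities}, Presses universitaires de Louvain, 2010.

\bibitem[Ech05]{Ech05} F.~Echenique, A short and constructive proof of Tarski's fixed-point theorem, \emph{International Journal of Game Theory} 33 (2005), 215--218.

\bibitem[Jec73]{Jec73} T.~J. Jech, \emph{The Axiom of Choice}, North-Holland, 1973.

\bibitem[Sab23]{Sab23} T.~Sabarwal, General theory of equilibrium in models with complementarities, preprint, 2023, doi:10.2139/ssrn.4433734.

\bibitem[Tar55]{Tar55} A.~Tarski, A lattice-theoretical fixpoint theorem and its applications, \emph{Pacific Journal of Mathematics} 5 (1955), 285--309.

\bibitem[Vei92]{Vei92} A.~F. Veinott, \emph{Lattice programming: qualitative optimization and equilibria}, unpublished notes, 1992 (cited after \cite{Yu24b}).

\bibitem[Yu24a]{Yu24a} L.~Yu, Generalization of Zhou fixed point theorem, 2024, arXiv:2407.17884, doi:10.1142/S0219198924500142.

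\bibitem[Yu24b]{Yu24b} L.~Yu, Order-theoretical fixed point theorems for correspondences and application in game theory, 2024, arXiv:2407.18582.

\bibitem[Zho94]{Zho94} L.~Zhou, The set of Nash equilibria of a supermodular game is a complete lattice, \emph{Games and Economic Behavior} 7 (1994), 295--300.
\end{thebibliography}

\end{document}
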